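# A ceiling on learning: asset–liability management with Epstein–Zin utility and an unknown constant market price of risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an Epstein–Zin investor whose risk aversion $\gamma$ and elasticity of intertemporal substitution both exceed one. She faces a terminal liability and a Vasicek short rate, and learns a constant market price of risk $R$ from prices. Her behaviour is governed by an explicit critical value $R_c$, which we assume to be positive. Suppose that the prior has exponential moments, charges $(-R_c,R_c)$, and does not have $\pm R_c$ on the boundary of its support. Let the date $t$ and the horizon $T$ grow with $t/T\to0$. The optimal risk exposure then tends to Merton's value $R/\gamma$ if $|R|<R_c$. If $R>R_c$, it tends to an explicit ceiling $R_+/\gamma\le R_c/\gamma$, although the posterior converges to the truth. The ceiling depends on the prior only through the two support points adjacent to $R_c$. It binds for a positive fraction of the horizon, and it can be negative. For a constant short rate we show that, in the limit $T\to\infty$, it holds at every date and in every state, together with a sharp inequality between consumption and risk. We also bound the utility loss from ignoring learning, uniformly in the horizon.

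## 1. Introduction

An investor who funds a distant liability has a long time in which to learn expected returns. One expects her eventually to invest as if she knew them. This paper shows that under recursive utility there is an exact limit to how much of her knowledge she uses.

Kuissi-Kamdem [9] studies asset–liability management with Epstein–Zin utility [4], a Vasicek short rate and an unobserved market price of risk. The risk aversion $\gamma$ and the elasticity of intertemporal substitution $\psi$ exceed one. That paper proposes an explicit strategy and computes the utility loss from ignoring learning. It assumes an exponential moment of order at least $32$ for the integrated squared price of risk. For an unknown constant with a Gaussian prior, this assumption fails at long horizons, which are those over which the constant can be learned. We ask how far the analysis extends, and how much learning can then achieve.

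Finite-horizon Epstein–Zin problems are solved in [13, 15, 6]. The results of [15, 6] allow unbounded coefficients, but their lower bounds involving the short rate exclude our Vasicek market. The recent infinite-horizon results [2, 14] exclude $\gamma,\psi>1$. The strong effect of parameter learning on Epstein–Zin asset prices is documented in [3].

The closest result to ours is due to Bäuerle and Grether [1]. They consider power utility of terminal wealth with $\gamma>1$ and finitely many positive Sharpe ratios. Using the explicit solution of [8], they show that the portfolio at a fixed date tends to the smallest Merton portfolio as $T\to\infty$. With consumption and recursive utility that formula is not available, and we find a threshold instead.

Our results concern a constant unknown price of risk $R$ whose prior has exponential moments, and parameters for which the critical value $R_c$ in (2.2) is positive.

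1. **The horizon restriction can be removed.** There is a unique optimal strategy for every horizon (Theorem 3.3). It is not the strategy proposed in [9] (Remark 3.4).

2. **Learning stops at a ceiling.** Suppose that the prior charges $(-R_c,R_c)$ and that $\pm R_c$ are not boundary points of its support. Theorem 3.6 identifies the limiting portfolio as $t\to\infty$ and $t/T\to\alpha<1$, apart from ties and the case $|R|=R_c$. If $R>R_c$ and $\alpha$ is small, the exposure falls short of Merton's by exactly $(R-R_+)/\gamma\ge(R-R_c)/\gamma$, and the consumption ratio decays at an explicit exponential rate. In Example 3.8 the investor shorts a stock whose Sharpe ratio she has learned to be $0.65$.

3. **A pointwise inequality.** Under the same assumptions and with a constant short rate, the long-horizon limit of the optimal policy obeys the ceiling in every state. Merton's identity between consumption and risk becomes an inequality, which is strict unless $R$ is known (Theorem 3.7).

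4. **The value of learning.** For centred priors that charge $(-R_c,R_c)$, the utility loss of [9] stays bounded away from the whole surplus at all horizons. It tends to the whole surplus if the support avoids $[-R_c,R_c]$ (Proposition 4.1).

We do not treat the mean-reverting hidden factor of [9]. All our limits are limits of finite-horizon optimal strategies, so the difficulties of infinite-horizon utility discussed in [7] do not arise.

The proofs reduce the problem to a Fisher–KPP equation whose carrying capacity is a power of the likelihood. Its analysis on the exponential scale is in the spirit of [5], and the pointwise inequality is of Li–Yau type [11]. The verification uses the perturbation argument of [7].

Section 2 describes the model, Section 3 contains the main theorems, and Section 4 treats the utility loss. Two longer proofs are in the appendices.

## 2. Model and problem formulation

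Let $(W^1,W^2)$ be a Brownian motion and $R$ an independent random variable with law $\mu$ and support $\mathcal S$. We assume throughout that $\mathbb E[e^{yR}]<\infty$ for all real $y$.

### 2.1. The financial market

The short rate, a rolled-over bond and a stock follow
$$dr_t=\kappa(\bar r-r_t)\,dt+\sigma_r\,dW^2_t,\qquad \frac{dB_t}{B_t}=r_t\,dt+\sigma_B(\phi_B\,dt+dW^2_t),$$
$$\frac{dS_t}{S_t}=r_t\,dt+\sigma_t\Big(\sqrt{1-\rho_{rS}^2}\,(R\,dt+dW^1_t)+\rho_{rS}(\phi_B\,dt+dW^2_t)\Big),$$
where $\kappa,\sigma_r>0$, $\sigma_B\ne0$ and $|\rho_{rS}|<1$. Thus $R$ is the Sharpe ratio of the stock once its interest rate risk is hedged. Up to a rotation of the noise and an affine change of $R$, this is the market of [9] with the hidden factor frozen at its initial value.

We also allow the *constant-rate case*, in which $r\equiv\bar r$ and $\sigma_r=\phi_B=\rho_{rS}=0$. There the bond, the noise $W^2$ and the state variable $r$ are deleted.

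### 2.2. The partial information framework

Put $Y_t=Rt+W^1_t$, and let $(\mathcal F_t)$ be the augmented filtration of $(Y,W^2)$. The volatility $\sigma$ is positive, continuous and adapted to it, so $(\mathcal F_t)$ is also the filtration of prices. Define
$$F(t,y)=\int e^{\rho y-\rho^2t/2}\mu(d\rho),\qquad \mu_{t,y}(d\rho)=\frac{e^{\rho y-\rho^2t/2}}{F(t,y)}\mu(d\rho),\qquad m=\frac{F_y}{F}.$$
By Bayes' rule, $\mu_{t,Y_t}$ is the posterior law of $R$. Its mean is $m(t,Y_t)$ and its variance is $m_y(t,Y_t)$. Set
$$\Lambda(z)=\frac1\gamma\max_{\rho\in\mathcal S}\Big(\rho z-\frac{\rho^2}2\Big)\le\frac{z^2}{2\gamma}.$$
The maximum is attained at the points of $\mathcal S$ nearest to $z$.

**Lemma 2.1.** *Let $t\to\infty$ and $y/t\to z$. Then $t^{-1}\log F(t,y)\to\gamma\Lambda(z)$. The integral of $1+|\rho|$ against $\mu_{t,y}$, outside any neighbourhood of the points of $\mathcal S$ nearest to $z$, tends to zero.*

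*Proof.* Write $F(t,y)=e^{y^2/2t}\int e^{-t(\rho-y/t)^2/2}\mu(d\rho)$ and $d=\operatorname{dist}(z,\mathcal S)$. For each $\varepsilon>0$, the set $\{|\rho-z|<d+\varepsilon\}$ has positive mass. It contributes exponentially more than $\{|\rho-z|>d+2\varepsilon\}$, even if the latter is weighted by $1+|\rho|$. Both claims follow. ∎

### 2.3. The Epstein–Zin utility maximisation problem

Fix $\delta>0$ and $\gamma,\psi>1$, and put $\theta=(1-\gamma)/(1-1/\psi)<0$ and $\beta=1-1/\gamma$. As in [9], a consumption stream $c\ge0$ with terminal lump sum $c_T$ is *admissible* if
$$V_t=\mathbb E\Big[e^{-\delta\theta T}\frac{c_T^{1-\gamma}}{1-\gamma}+\int_t^T\delta e^{-\delta s}\frac{c_s^{1-1/\psi}}{1-1/\psi}\big((1-\gamma)V_s\big)^{1-1/\theta}ds\,\Big|\,\mathcal F_t\Big]\tag{2.1}$$
has a unique negative solution of class (D). The investor has wealth $X$, with $X_0=x$, and owes an $\mathcal F_T$-measurable amount $K_T$. She maximises $V_0$ with $c_T=X_T-K_T$.

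Define
$$r_\infty=\bar r+\frac{\phi_B^2}{2\gamma}-\beta\Big(\frac{\phi_B\sigma_r}{\kappa}+\frac{\sigma_r^2}{2\kappa^2}\Big),\qquad R_c^2=2\gamma\Big(\frac{\delta\psi}{\psi-1}-r_\infty\Big).\tag{2.2}$$
We assume throughout that $r_\infty<\delta\psi/(\psi-1)$, and take $R_c>0$.

## 3. Main results

### 3.1. Reduction to a Fisher–KPP equation

The innovation $I_t=(Y_t-\int_0^tm(s,Y_s)\,ds,\;W^2_t)$ is a Brownian motion, and the observed price of risk is $\eta=(m,\phi_B)$. Let $\mathbb Q$ have density $e^{-\phi_BW^2_T-\phi_B^2T/2}/F(T,Y_T)$ on $\mathcal F_T$. Under $\mathbb Q$, the process $(Y_t,W_t^2+\phi_Bt)$ is a Brownian motion generating the filtration. The observed market is therefore complete.

We assume that the discounted liability is $\mathbb Q$-integrable. It is then replicated by $K_t=\mathbb E^{\mathbb Q}[e^{-\int_t^Tr_sds}K_T\mid\mathcal F_t]$. We also assume $x>K_0$.

**Definition 3.2.** A self-financing strategy is *permissible* if its consumption is admissible and its surplus $U=X-K$ is positive on $[0,T]$.

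For such a strategy,
$$dU_t=U_t\big((r_t-\ell_t+\pi_t^\top\eta_t)\,dt+\pi_t^\top dI_t\big),$$
where $\ell=c/U$ and $\pi$ is the exposure per unit of surplus. Apart from the liability hedge, the amount held in the stock is $\pi^1_tU_t/(\sigma_t\sqrt{1-\rho_{rS}^2})$.

Put
$$q=\frac{\psi-1}{\beta},\quad k=\frac{\delta^\psi}{q},\quad \lambda=\beta\Big(\frac{\delta\psi}{\psi-1}-r_\infty\Big)=\frac{\beta R_c^2}{2\gamma},\quad b=\frac\beta\kappa,\quad \Phi=F^{1/\gamma}e^{br},$$
$$\mathcal A=\tfrac12\sigma_r^2\partial_{rr}+\big(\kappa(\bar r-r)-\beta\phi_B\sigma_r-b\sigma_r^2\big)\partial_r,\qquad \mathcal D=\partial_t+\tfrac12\partial_{yy}+\mathcal A.$$
In the constant-rate case, take $b=0$ and $\mathcal A=0$. Our equation is
$$\mathcal Du+\lambda u=k\,\Phi^{-q}u^{1+q},\qquad u(T,\cdot)=\Phi(T,\cdot).\tag{3.1}$$
Subsolutions satisfy the differential equation with $\ge$, and supersolutions with $\le$. For a positive solution we write
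$$G=u/\Phi,\qquad N=kG^q,\qquad w=\log u,\qquad p=w_y,\qquad \mathcal L=\mathcal D+p\,\partial_y+\sigma_r^2w_r\,\partial_r .$$
Direct differentiation gives
$$\mathcal DF^{1/\gamma}=-\frac{\beta m^2}{2\gamma}F^{1/\gamma},\qquad \mathcal Lw=N-\lambda+\frac{p^2+\sigma_r^2w_r^2}2,\qquad \mathcal Lp=qN\Big(p-\frac m\gamma\Big).\tag{3.2}$$

**Proposition 3.1.** *For each $T$, equation (3.1) has a unique positive smooth solution $u=u^T$ such that $u\le CF^{1/\gamma}e^{C|r|}$ for some $C$. The following bounds hold with positive constants independent of $T$.*

*(i) $G\le M(1+r^2)^{1/(2q)}$ and $0\le w_r\le b$.*

*(ii) If $0\le\rho<R_c$, then $G\ge c_\rho\,e^{-br^+}\mu_{t,y}([-\rho,\rho])^{1/\gamma}$.*

*(iii) Let $\nu$ be a probability measure with a bounded density with respect to $\mu$, and with first two moments $\nu_1,\nu_2$. Put $\lambda_\nu=\lambda+\nu_1^2/(2\gamma^2)-\nu_2/(2\gamma)$. For every $\varepsilon>0$,*
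$$w\ge\frac{\nu_1y}{\gamma}-\Big(\frac{\nu_1^2}{2\gamma^2}+\lambda-\lambda_\nu\Big)t-(\varepsilon-\lambda_\nu)^+(T-t)-br^--C_{\nu,\varepsilon}.$$

The proof, and the comparison principle used below, are in Appendix A.

### 3.2. Solution to the optimisation problem

**Theorem 3.3.** *For every horizon $T$, the unique optimal permissible strategy is*
$$\ell^*=\delta^\psi G^q,\qquad \pi^*=\Big(p,\ \frac{\phi_B}\gamma+\sigma_r(w_r-b)\Big),$$
*evaluated at $(t,Y_t,r_t)$. The value is $(x-K_0)^{1-\gamma}G(0,0,r_0)^\gamma/(1-\gamma)$.*

*Proof.* Put $J=(1-\gamma)V$ and $g(t,c,j)=|\theta|\delta e^{-\delta t}c^{1-1/\psi}j^{1-1/\theta}$. By (2.1), $J-\int g(t,c,J)\,dt$ is a martingale. The function $g$ increases in $c$ and in $j$, and we must minimise $J_0$.

Let $\zeta=(G_y,\sigma_rG_r)/G$, so that $\pi^*=\eta/\gamma+\zeta$. Substituting $u=G\Phi$ in (3.1) gives
$$\frac{dG}{G}=\Big(N-\beta\Big(\frac{\delta\psi}{\psi-1}-r-\frac{|\eta|^2}{2\gamma}\Big)+\beta\eta^\top\zeta\Big)dt+\zeta^\top dI .$$
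For any positive surplus process set $\widehat J=e^{-\delta\theta t}U^{1-\gamma}G^\gamma$. By Itô's formula its drift is $g(t,c,\widehat J)+(\gamma-1)\widehat J\Delta$, where
$$\Delta=\frac\gamma2|\pi-\pi^*|^2+\frac{\psi}{\psi-1}\Big(\Big(1-\frac1\psi\Big)\ell+\frac{\ell^*}\psi-\ell^{1-1/\psi}(\ell^*)^{1/\psi}\Big).$$
We have $\Delta\ge0$, with equality only at $(\ell^*,\pi^*)$.

Let $U^*$ be the candidate surplus. By (3.2) and Proposition 3.1(i), the process $\log U^*_t-w(t,Y_t,r_t)$ has drift $O(1+|r_t|)$ and a constant diffusion coefficient. By Proposition 3.1(iii), $w\ge-C(1+|y|+|r|)$ on $[0,T]$. Hence $\sup_t1/U^*_t$ has all moments, and $\sup_t\widehat J^*_t$ is integrable.

Localisation and monotone convergence now show that $\widehat J^*/(1-\gamma)$ solves (2.1) for $c^*$. If $J^1,J^2$ are two solutions of class (D), then $(J^1-J^2)^+$ is a submartingale with terminal value zero. So the solution is unique and the candidate is permissible.

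Take any permissible strategy, and form $\widehat J^\varepsilon$ from the surplus $U+\varepsilon U^*$, which finances $c+\varepsilon c^*$. The drift of $\widehat J^\varepsilon$ is at least $g(t,c,\widehat J^\varepsilon)$. Thus $(\widehat J^\varepsilon-J)^+$ is a local submartingale. It is dominated by $\varepsilon^{1-\gamma}\widehat J^*$ and vanishes at $T$, so it is zero. Letting $\varepsilon\downarrow0$ gives $J\ge\widehat J$, which proves optimality.

Finally, suppose $J_0=\widehat J_0$. Write $g(t,c,J)-g(t,c,\widehat J)=a_t(J_t-\widehat J_t)$, with $a\ge0$ pathwise integrable. Then
$$e^{-\int_0^ta}(J_t-\widehat J_t)+(\gamma-1)\int_0^te^{-\int_0^sa}\widehat J_s\Delta_s\,ds$$
is a non-negative local martingale starting at zero. Hence $\Delta=0$ almost everywhere. ∎

We write $p^T$ and $\ell^T=qN$ for the optimal feedback functions. They depend neither on $x$ nor on the liability.

If $R$ is known, then $G$ does not depend on $y$, and $\gamma p^T\equiv R$ at every horizon. If the rate is also constant, then $\ell=\ell^T$ solves
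$$\ell'=\ell\Big(\ell-\frac{\psi-1}{2\gamma}(R_c^2-R^2)\Big),\qquad \ell(T)=\delta^\psi.\tag{3.3}$$
So in that case $R_c$ is the Sharpe ratio at which the informed investor's long-horizon consumption ratio vanishes.

**Remark 3.4.** We do not use the main theorem of [9]. Its verification treats the initial value of an auxiliary backward process as independent of the strategy, although the generator contains the wealth. The difference is visible for constant coefficients. With $A=r+R^2/(2\gamma)+(\delta^\psi-\delta\psi)/(\psi-1)$, the formulas of [9] give $\ell'=\ell(\ell-\delta^\psi-A)$. Equation (3.3) reads $\ell'=\ell(\ell-\delta^\psi+(\psi-1)A)$. The two agree only if $A=0$.

### 3.3. The ceiling

**Assumption 3.5.** $\mu((-R_c,R_c))>0$, and neither $R_c$ nor $-R_c$ is a boundary point of $\mathcal S$.

Every non-degenerate Gaussian prior satisfies this assumption. Let
$$\rho_0=\sup\big(\mathcal S\cap(-R_c,R_c)\big),\qquad \rho_1=\inf\big(\mathcal S\cap[R_c,\infty)\big),\qquad z_+=\frac{\rho_0+\rho_1}2 .$$
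Either $\rho_0=\rho_1=R_c$, or $\rho_0<R_c<\rho_1\le\infty$. If $\rho_1=\infty$, put $R_+=\rho_0$. Otherwise let $R_+$ be the unique zero in $[\rho_0,\rho_1]$ of
$$P(z)=\beta(R_c^2-z^2)-(z-\rho_0)(\rho_1-z).\tag{3.4}$$
In all cases $|R_+|\le R_c$. For priors with full support, $R_+=R_c$.

For $\rho_1<\infty$ we can write $P(z)=(z-R_+)(z-R')/\gamma$, with $R_++R'=2\gamma z_+$. Here $R'>R_c$, because either $P(\rho_0)>0>P(\rho_1)$ or $R'=(2\gamma-1)R_c$. Consequently
$$\frac{R_+}\gamma<z_+,\qquad \Lambda(z_+)=\frac{\rho_0\rho_1}{2\gamma}=\frac{R_+z_+}\gamma-\frac{R_+^2}{2\gamma^2}-\lambda.\tag{3.5}$$
Define $-R_-$ and $-z_-$ as the numbers $R_+$ and $z_+$ for the law of $-R$.

For $R>R_c$, $\alpha\in[0,1)$ and $\rho\in\mathcal S_+:=\{R_+\}\cup(\mathcal S\cap[R_c,\infty))$, put
$$\Gamma_\alpha(\rho)=(R-\rho)^2+\beta(R_c^2-\rho^2)+\frac\beta\alpha(\rho^2-R_c^2)^+ .$$
When $\alpha=0$, the last term is $0$ at $\rho=R_+$ and $+\infty$ elsewhere.

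**Theorem 3.6.** *Let Assumption 3.5 hold. Almost surely, the following holds along all sequences with $t\to\infty$ and $t/T\to\alpha\in[0,1)$. The functions $p^T$ and $\ell^T$ are evaluated at $(t,Y_t,r_t)$.*

*(i) If $|R|<R_c$, then $\gamma p^T\to R$.*

*(ii) If $R>R_c$, then*
$$\frac1t\log\ell^T\longrightarrow-\frac{\psi-1}{2(\gamma-1)}\min_{\mathcal S_+}\Gamma_\alpha<0,$$
*and $\gamma p^T$ converges to the minimiser of $\Gamma_\alpha$ whenever that minimiser is unique. In particular, $\gamma p^T\to R_+$ for all $\alpha$ below a positive threshold depending on $R$.*

*The case $R<-R_c$ is symmetric.*

The proof is in Appendix B. For a prior with full support, the limit in (ii) is
$$\max\Big\{R_c,\ \frac{\alpha R}{\alpha+\beta(1-\alpha)}\Big\}.$$
The ceiling then binds during the first fraction $(\gamma-1)R_c/(\gamma R-R_c)$ of the horizon. For $\gamma=5$ and $R=1.2R_c$ this fraction is $80\%$.

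When the rate is constant, the ceiling holds in every state.

**Theorem 3.7.** *Let Assumption 3.5 hold in the constant-rate case. As $T\to\infty$, the pair $(p^T,\ell^T)$ converges locally uniformly on $[0,\infty)\times\mathbb R$ to a pair $(p,\ell)$. At every point,*
$$R_-\le\gamma p\le R_+,\qquad 0<\ell\le\delta\psi-(\psi-1)\Big(r+\frac\gamma2p^2\Big).\tag{3.6}$$
*The last inequality is an identity if $\mu$ is a point mass. Otherwise it is strict everywhere.*

*Proof.* **Step 1: a maximal solution.** Choose $M\ge1$ with $kM^q\ge\lambda$, so that $M\Phi$ is a supersolution. Let $\bar u^T$ be the solution with terminal value $M\Phi(T,\cdot)$, constructed as in Appendix A. By comparison, $u^T\le\bar u^T\le M\Phi$, and $\bar u^T$ decreases in $T$.

By Proposition 3.1(ii) and interior estimates, the limit $u$ is a positive smooth solution on $[0,\infty)\times\mathbb R$ obeying the same lower bound. It dominates every subsolution on this set that lies below $M\Phi$. In the rest of this proof, $G,N,w,p$ and $\mathcal L$ refer to $u$.

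**Step 2: a Harnack inequality.** For $s>0$ and $z\in\mathbb R$, the definition of $F$ gives $\Phi(t+s,y+zs)\le e^{s\Lambda(z)}\Phi(t,y)$. Hence $e^{-s\Lambda(z)}u(t+s,y+zs)$ solves the equation with $\Phi$ replaced by a smaller function. It is therefore a subsolution below $M\Phi$, and so it is at most $u(t,y)$. Differentiating at $s=0$ yields
$$w_t+zp\le\Lambda(z)\qquad\text{for all }z\in\mathbb R.\tag{3.7}$$

**Step 3: the ceiling.** The equation for $w$ is $p_y=2N-2\lambda-p^2-2w_t$. Taking $z=\gamma p$ in (3.7) gives $w_t\le-\gamma p^2/2$. Therefore
$$p_y\ge2H,\qquad H:=N-\lambda+\frac{\gamma-1}2p^2=N+\frac{\gamma-1}2\Big(p^2-\frac{R_c^2}{\gamma^2}\Big).\tag{3.8}$$
If $|p|>R_c/\gamma$ at some point, this Riccati inequality makes $p(t,\cdot)$ explode at a finite distance. So $|p|\le R_c/\gamma$.

Suppose $\rho_1<\infty$. Taking $z=z_+$ in (3.7) gives
$$p_y\ge-\frac{P(\gamma p)}\gamma=\Big(p-\frac{R_+}\gamma\Big)\Big(\frac{R'}\gamma-p\Big).$$
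The last factor is at least $(R'-R_c)/\gamma>0$. If $p-R_+/\gamma$ were positive somewhere, it would grow exponentially in $y$, contradicting the boundedness of $p$. If $\rho_1=\infty$, divide (3.7) by $z$ and let $z\to\infty$. In both cases $\gamma p\le R_+$. The lower bound follows by reflection.

**Step 4: consumption.** Since $\ell=qN$, the last inequality in (3.6) says that $H\le0$. Put $\zeta=p-m/\gamma$. From (3.2),
$$\mathcal L\log G=N-\lambda+\frac{\gamma-1}2(p-\zeta)^2+\frac{\zeta^2}2,\qquad \mathcal LN=qN\Big(\mathcal L\log G+\frac q2\zeta^2\Big),$$
and $\mathcal L(p^2)=2qNp\zeta+p_y^2$. Combining these identities gives
$$\mathcal LH=qN\Big(H+\frac{\gamma+q}2\zeta^2\Big)+\frac{\gamma-1}2p_y^2.\tag{3.9}$$

Let $\xi$ be the diffusion with generator $\mathcal L$ and $\xi_t=y$. Its drift is bounded. By (3.8) and (3.9), $\mathcal LH\ge2(\gamma-1)H^2$ wherever $H>0$. So $H^+(s,\xi_s)$ is a bounded submartingale, and Jensen's inequality gives
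$$\mathbb E\,H^+(s,\xi_s)\ge2(\gamma-1)(s-t)H^+(t,y)^2.$$
Letting $s\to\infty$ shows that $H\le0$.

If $H(t,y)=0$, then $e^{-q\int_t^sN}H(s,\xi_s)$ is a bounded non-positive submartingale starting at zero, so it vanishes. By (3.9), $\zeta=p_y=0$ at all later times. Then $m_y=0$, so $\mu$ is a point mass. The converse follows from (3.3) and Step 5.

**Step 5: convergence.** By Step 3 and (3.5), all limit points of $\xi_s/s$ lie in $[R_-/\gamma,R_+/\gamma]\subset(z_-,z_+)$. For $z\in(z_-,z_+)$, the points of $\mathcal S$ nearest to $z$ lie in $(-R_c,R_c)$. Lemma 2.1 and Proposition 3.1(ii) therefore give $\liminf_sN(s,\xi_s)>0$ almost surely.

Put $v=u^T/u$. Since $u/M$ is a subsolution below $\Phi$, we have $v\ge1/M$. Also $\mathcal Lv=Nv(v^q-1)$. Hence $\mathcal L(1-v)\ge cN(1-v)$ wherever $v<1$, with $c=\min(1,q)/M$. It follows that
$$(1-v(t,y))^+\le\mathbb E\exp\Big(-c\int_t^TN(s,\xi_s)\,ds\Big)\longrightarrow0.$$
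Together with $u^T\le\bar u^T$, this gives $u^T\to u$. Interior estimates give locally uniform convergence of the functions and their derivatives. ∎

**Example 3.8.** Take $\gamma=\psi=2$, $\delta=0.03$ and $r_\infty=0.02$, so that $R_c=0.4$. Let $\mathcal S=\{-0.2,\,0.65\}$, with any positive weights. Then (3.4) gives $R_+=-0.1$. On the event $R=0.65$,
$$\Gamma_\alpha(-0.1)=0.6375,\qquad \Gamma_\alpha(0.65)=0.13125\,(1/\alpha-1).$$
By Theorem 3.6, the exposure tends to $-0.05$ for $\alpha<7/41$, and to Merton's value $0.325$ for $\alpha>7/41$. For about a sixth of a long horizon, the investor shorts a stock that she knows, with probability tending to one, to have Sharpe ratio $0.65$. If the rate is constant, Theorem 3.7 shows that the limiting policy is short in every state, however small the prior weight of $-0.2$.

The economic reason is that utility is bounded above by zero. When $R>R_c$, a long horizon alone brings the investor close to this bound. Her marginal utility then comes from the unlikely event that future data point to a subcritical Sharpe ratio, and she invests for that event.

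**Remark 3.9.** There is no ceiling in the CRRA case $\psi=1/\gamma$, also considered in [9], if the rate is constant and $\delta+(\gamma-1)r>0$. Then $q=-1$ and $\lambda<0$, and (3.1) is linear. With $Z$ standard normal,
$$G=\delta^{1/\gamma}\!\int_0^{T-t}\!e^{\lambda s}g_s\,ds+e^{\lambda(T-t)}g_{T-t},\qquad g_s=\mathbb E\Big[\Big(\int e^{\rho\sqrt sZ-\rho^2s/2}\mu_{t,y}(d\rho)\Big)^{1/\gamma}\Big].$$
Inserting the factor $Z/\sqrt s$ in the expectation gives $u_y/\Phi$. The two expectations are bounded by $1$ and $Cs^{-1/2}$. By Lemma 2.1 and dominated convergence, $\gamma p^T\to R$ almost surely as $t\to\infty$ and $T-t\to\infty$.

## 4. Utility loss

Let the prior be centred, as the hidden factor is in the numerical study of [9], and let $x>0$. Following that paper, define the loss $L$ as the share of initial wealth that must be given up to reduce the value to that of the model with $R\equiv0$. Let $u^0$ and $G^0$ belong to the latter model. The liability is a fixed functional of $(Y,r)$, so $K_0$ is the same in both models. Theorem 3.3 gives
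$$L=\Big(1-\frac{K_0}x\Big)\widehat L_T,\qquad \widehat L_T=1-\Big(\frac{G(0,0,r_0)}{G^0(0,0,r_0)}\Big)^{1/\beta}.$$
Thus $\widehat L_T$ is the loss as a share of the surplus.

**Proposition 4.1.** *Let $\mu$ be centred.*

*(i) If $\mu((-R_c,R_c))>0$, then $\sup_T\widehat L_T<1$.*

*(ii) If $\mathcal S\cap[-R_c,R_c]=\emptyset$, then $\widehat L_T\to1$ exponentially fast.*

*(iii) Let $0<\varepsilon<1$. For every $T$, the supremum of $\widehat L_T$ over centred priors with $\mu(\{0\})\ge\varepsilon$ equals $1-\varepsilon^{1/(\gamma-1)}$.*

*Proof.* By Proposition 3.1, $G^0(0,0,r_0)$ is bounded above and away from zero, uniformly in $T$. Part (i) then follows from Proposition 3.1(ii).

For (ii), use the function $h$ of Lemma A.2 with $\mathcal S'=\mathcal S$ and $T'=T$, and the function $\bar\omega$ of (A.1). For each $\varepsilon>0$, comparison gives $u\le C_\varepsilon\bar\omega\,e^{\varepsilon(T-t)}h$. Therefore
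$$\limsup_{T\to\infty}\frac1T\log G(0,0,r_0)\le-\frac{\beta}{2\gamma}\Big(\min_{\rho\in\mathcal S}\rho^2-R_c^2\Big)<0.$$

For (iii), the function $v=\varepsilon^{1/\gamma}u^0$ solves (3.1) with $\Phi$ replaced by $\Phi_0=\varepsilon^{1/\gamma}e^{br}\le\Phi$. So $u\ge v$, which gives the upper bound.

To approach it, put mass $\varepsilon$ at $0$ and mass $(1-\varepsilon)/2$ at each of $\pm n$. For the corresponding $u_n$ and $\Phi_n$,
$$(\mathcal D+\lambda)(u_n-v)\ge-kv^{1+q}(\Phi_0^{-q}-\Phi_n^{-q}).$$
Along the diffusion with generator $\mathcal D$, this yields
$$(u_n-v)(0,0,r_0)\le e^{\lambda T}\,\mathbb E\Big[(\Phi_n-\Phi_0)(T)+\int_0^Tkv^{1+q}(\Phi_0^{-q}-\Phi_n^{-q})\,dt\Big].$$
We have $\Phi_n\to\Phi_0$ pointwise for $t>0$, and $\Phi_n(T)$ is bounded in $L^\gamma$. The right-hand side tends to zero by uniform integrability and dominated convergence. ∎

## Appendix A. Proof of Proposition 3.1

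We use two standard facts about uniformly parabolic semilinear equations with smooth coefficients. On a bounded smooth cylinder, boundary data lying between a subsolution and a supersolution yield a solution lying between them [12]. Locally bounded families of solutions satisfy local estimates on their derivatives, up to the terminal time when the terminal data are fixed and smooth [10].

**Lemma A.1.** *Let $\underline u$ be a positive subsolution with $\underline u\le CF^{1/\gamma}e^{C|r|}$, and let $\bar u$ be a positive supersolution. Suppose both are continuous up to the boundary. If $\underline u\le\bar u$ at time $T$, then $\underline u\le\bar u$ for $t\le T$. The same holds on $\{y\ge zt\}$ if the inequality also holds on $\{y=zt\}$.*

*Proof.* The diffusion with generator $\mathcal D$ consists of a Brownian motion and an independent Ornstein–Uhlenbeck process. Along it, $e^{\lambda t}(\underline u-\bar u)^+$ is a local submartingale, and $F$ is a positive martingale. Since $\gamma>1$, Doob's maximal inequality shows that $\sup F^{1/\gamma}$ is integrable. The local submartingale is thus dominated by an integrable variable. Stop it at the boundary. ∎

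For each $\varepsilon>0$ and all large $n$, the functions $\underline\omega=(1+e^{-b(r+n)})^{-1}$ and $\bar\omega=1+e^{2b(r-n)}$ satisfy
$$\mathcal A\underline\omega\ge-\tfrac\varepsilon2\,\underline\omega,\qquad \mathcal A\bar\omega\le\varepsilon\bar\omega.\tag{A.1}$$
Indeed, $\mathcal A\underline\omega/\underline\omega\ge-b\kappa e^{-b(r+n)}(r+C)^+$ and $\mathcal A\bar\omega\le2b\kappa e^{2b(r-n)}(C-r)^+$. Both bounds tend to zero uniformly in $r$. Note also that $\frac12e^{-br^-}\le\underline\omega\le e^{b(r+n)}$. In the constant-rate case take $\underline\omega=\bar\omega=1$.

*Proof of Proposition 3.1.* The function $\omega=e^{br}(1+r^2)^{1/(2q)}$ satisfies $\mathcal A\omega\le C\sqrt{1+r^2}\,\omega$. By (3.2), for large $M$ the function $MF^{1/\gamma}\omega$ is a supersolution lying above $\Phi$.

Next, let $E(t,y)$ be smooth, with
$$0<E\le F^{1/\gamma},\qquad (\mathcal D+\lambda)E\ge\varepsilon E.\tag{A.2}$$
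Choose $c>0$ such that $ce^{bn}\le1$ and $k(ce^{bn})^q\le\varepsilon/2$. By (A.1), $cE\underline\omega$ is a subsolution lying below $\Phi$.

We use two choices of $E$. The first is $F_\rho^{1/\gamma}$, where $F_\rho$ is the integral defining $F$ restricted to $[-\rho,\rho]$, assumed non-zero. By the first identity in (3.2), it satisfies (A.2) with $\varepsilon=\beta(R_c^2-\rho^2)/(2\gamma)$. The second is
$$E=\Big\|\frac{d\nu}{d\mu}\Big\|_\infty^{-1/\gamma}\exp\Big(\frac{\nu_1y-\nu_2t/2}\gamma-(\varepsilon-\lambda_\nu)^+(T-t)\Big).$$
It satisfies (A.2) by Jensen's inequality and direct differentiation.

Solve (3.1) on increasing cylinders with boundary data $\Phi$, and pass to a limit along a subsequence. This gives a solution between the barriers. Lemma A.1 gives uniqueness, the first bound in (i), and (ii) and (iii).

It remains to bound $w_r$. Fix $t_0$ and $h>0$. For $t\ge t_0$, the function $\tilde u(t,y,r)=u(t,y,r+he^{-\kappa(t-t_0)})$ solves (3.1) with $\Phi$ replaced by a function between $\Phi$ and $e^{bh}\Phi$. So $\tilde u$ is a supersolution and $e^{-bh}\tilde u$ is a subsolution. Lemma A.1 gives $u\le\tilde u\le e^{bh}u$, and hence $0\le w_r\le b$. ∎

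**Lemma A.2.** *Let $\mathcal S'$ be a non-empty closed set and $Z$ a standard normal variable. For $0\le s\le T'$ put*
$$h(s,x)=e^{\lambda(T'-s)}\,\mathbb E\max_{\rho\in\mathcal S'}\exp\frac{\rho(x+\sqrt{T'-s}\,Z)-\rho^2T'/2}{\gamma}.$$
*Then $(\mathcal D+\lambda)h=0$ for $s<T'$. As $T'\to\infty$, uniformly for $x=O(T')$,*
$$\log h\le\max_{\rho\in\mathcal S'}\Big(\frac{\rho x}\gamma-\Big(\frac{\rho^2}{2\gamma^2}+\lambda\Big)s-\frac{\beta T'}{2\gamma}(\rho^2-R_c^2)\Big)+o(T').$$

*Proof.* The terminal value is at most $e^{x^2/(2\gamma T')}$, so $h$ is finite and solves the equation. For the bound, use
$$vZ\le\frac{v^2}{2(1-\varepsilon)}+\frac{(1-\varepsilon)Z^2}2,\qquad v=\frac{\rho\sqrt{T'-s}}\gamma,$$
together with $\mathbb Ee^{(1-\varepsilon)Z^2/2}=\varepsilon^{-1/2}$. For small $\varepsilon$ the maximising $\rho$ stay bounded. Let $T'\to\infty$ and then $\varepsilon\downarrow0$. ∎

## Appendix B. Proof of Theorem 3.6

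Almost surely $R\in\mathcal S$, $Y_t/t\to R$ and $r_t=o(\sqrt t)$. It therefore suffices to consider a deterministic sequence $(t,y,r,T)$ with
$$t\to\infty,\qquad y/t\to R\in\mathcal S,\qquad r=o(\sqrt t),\qquad t/T\to\alpha<1.$$
We write $(s,x,\varrho)$ for a general point and $p_0=p^T(t,y,r)$, and we drop the superscript $T$.

**Step 1: a gradient bound.** We use Bernstein's method. Fix $\varepsilon_0>0$ with $(1+2\varepsilon_0)\alpha<1$, and fix $D>|R|+1$. For $j=1,2$ let
$$\mathcal B_j=\{t\le s\le(1+j\varepsilon_0)t,\ |x|\le jDt,\ |\varrho|\le jt\}.$$
By Lemma 2.1, Proposition 3.1(i)–(ii) and Assumption 3.5, we have $|m|\le C$ and $|w|\le Ct$ on $\mathcal B_2$. We claim that $|p|\le C_0$ on $\mathcal B_1$ for large $t$.

Let $\chi$ be a product of fixed smooth cut-offs in $s/t$, $x/t$ and $\varrho/t$, with values in $[0,1]$. Choose it equal to one on $\mathcal B_1$, zero on the top and sides of $\mathcal B_2$, and non-increasing in $|\varrho|$. Since $-\varrho\chi_r\ge0$ and $w_r$ is bounded, we have $\mathcal L\chi\ge-C(1+|p|)/t$.

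Take a constant $m_*\ge\max\{1,2\sqrt\lambda,\sup_{\mathcal B_2}|m|\}$, and put $f=\pm p-m_*$. Let $\Psi=\chi f+Aw/t$, with $A>0$. Suppose that $\chi f>1$ at a maximum point of $\Psi$ in $\mathcal B_2$. At that point the spatial gradient of $\Psi$ vanishes and $\mathcal L\Psi\le0$.

There, (3.2) gives $\mathcal Lf\ge0$ and $\mathcal Lw\ge p^2/4$. From $\chi\nabla f=-f\nabla\chi-A\nabla w/t$ and $1/\chi<f\le|p|$, we get $|\nabla f|\le C(1+A)p^2/t$. Hence
$$0\ge\mathcal L\Psi\ge\frac{p^2}t\Big(\frac A4-C-\frac{C(1+A)}t\Big),$$
with $C$ independent of $A$. This is false for $A=8C$ and large $t$. So $\chi f\le1$ at the maximum point, and $f\le1+2A\sup_{\mathcal B_2}|w|/t$ on $\mathcal B_1$. The claim follows.

**Step 2: an auxiliary diffusion.** For small $\varepsilon>0$ consider
$$\mathcal C_\varepsilon=\{t\le s\le(1+\varepsilon)t,\ |x-y|\le(C_0+1)\varepsilon t,\ |\varrho|\le\sqrt t\}\subset\mathcal B_1 .$$
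Run the diffusion $(\xi_s,\varrho_s)$ with generator $\mathcal L$ from $(t,y,r)$, until its exit time $\tau$ from $\mathcal C_\varepsilon$. The drift of $\xi$ is at most $C_0$ in absolute value. Since $w_r$ is bounded,
$$|\varrho_s|\le|r|e^{-\kappa(s-t)}+C+|O_{s-t}|,\tag{B.1}$$
where $O$ is a centred Ornstein–Uhlenbeck process starting at zero. Therefore $\mathbb P(\tau=(1+\varepsilon)t)\to1$.

**Step 3: the case $|R|<R_c$.** For small $\varepsilon$, Lemma 2.1 and Proposition 3.1(ii) give
$$|m-R|\le C\varepsilon+o(1),\qquad N\ge ce^{-qb\varrho^+}\qquad\text{on }\mathcal C_\varepsilon.$$
By (B.1) and the ergodic theorem, $\int_t^\tau N\,ds\to\infty$ in probability. By (3.2),
$$\gamma p_0=\mathbb E\Big[\int_t^\tau qNe^{-q\int_t^sN}m\,ds+\gamma e^{-q\int_t^\tau N}p(\tau,\xi_\tau,\varrho_\tau)\Big].$$
Hence $\limsup|\gamma p_0-R|\le C\varepsilon$, which proves (i).

**Step 4: the exponential scale when $R>R_c$.** Now $\rho_1<\infty$ and $R>z_+$. For $\rho\in\mathcal S_+$ set
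$$L_\rho(s,x)=\frac{\rho x}\gamma-\Big(\frac{\rho^2}{2\gamma^2}+\lambda\Big)s-\frac{\beta t}{2\gamma\alpha}(\rho^2-R_c^2)^+ ,$$
with the same convention at $\alpha=0$ as for $\Gamma_0$. We claim that, for small $\varepsilon$,
$$w=\max_{\rho\in\mathcal S_+}L_\rho+o(t)\qquad\text{uniformly on }\mathcal C_\varepsilon.\tag{B.2}$$

*Lower bound.* The maximisers stay in a compact set, so it suffices to treat each $\rho$ separately. We apply Proposition 3.1(iii), noting that
$$2\gamma\lambda_\nu=\beta(R_c^2-\nu_1^2)-\operatorname{Var}\nu .$$

For $\rho=R_+$ it is enough to find measures $\nu$ with $\lambda_\nu>0$ and $\nu_1$ arbitrarily close to $R_+$, because the term containing $T$ can then be made to vanish. If $\rho_0=\rho_1$, condition $\mu$ on $(R_c-2h,R_c-h)$ with $h$ small. If $\rho_0<\rho_1$, the law on $\{\rho_0,\rho_1\}$ with mean $z\in(\rho_0,R_+)$ has $2\gamma\lambda_\nu=P(z)>0$. Replace its two atoms by $\mu$ conditioned on small neighbourhoods of them, and let $z\uparrow R_+$.

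For $\rho>R_c$ and $\alpha>0$, condition $\mu$ on shrinking neighbourhoods of $\rho$. Then $\nu_1\to\rho$ and $\lambda_\nu\to-\beta(\rho^2-R_c^2)/(2\gamma)$. Letting the free parameter in Proposition 3.1(iii) tend to zero gives $w\ge L_\rho-o(t)$.

*Upper bound.* If $\alpha>0$, take $T'=T$. If $\alpha=0$, take $T'=t/\alpha'$ with $\alpha'>0$ small. Consider the region $\{s\le T',\ x\ge z_+s\}$, which contains $\mathcal C_\varepsilon$. Let $h$ be as in Lemma A.2, with $\mathcal S'=\mathcal S\cap[R_c,\infty)$.

We have $F^{1/\gamma}\le e^{s\Lambda(x/s)}$. On the side $x=z_+s$, this bound equals $e^{L_{R_+}}$ by (3.5). On the top $s=T'$ it equals $h$, because every $z\ge z_+$ has a nearest point of $\mathcal S$ in $\mathcal S'$.

Fix $\varepsilon'>0$ and choose $\bar\omega$ with $\mathcal A\bar\omega\le\varepsilon'\bar\omega$. Then
$$C\,\bar\omega(\varrho)\,e^{\varepsilon'(T'-s)}\big(e^{L_{R_+}}+h\big)$$
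is a supersolution. By Proposition 3.1(i), it dominates $u$ on the boundary of the region, for a constant $C$ independent of $t$ and $T$. Apply Lemmas A.1 and A.2, and let $\varepsilon'\downarrow0$. If $\alpha=0$, also let $\alpha'\downarrow0$. This proves (B.2).

By Lemma 2.1, $\log\Phi=s\Lambda(x/s)+o(t)$ on $\mathcal C_\varepsilon$. Moreover,
$$t\Lambda(R)-L_\rho(t,Rt)=\frac{t}{2\gamma}\Gamma_\alpha(\rho).$$
Since $\ell^T=\delta^\psi(u/\Phi)^q$, the limit of $t^{-1}\log\ell^T$ in (ii) follows. The function $\Gamma_\alpha$ is positive on $\mathcal S_+$ and attains its minimum, so that limit is negative. By continuity, $N\le e^{-ct}$ on $\mathcal C_\varepsilon$ for small $\varepsilon$ and large $t$.

**Step 5: the portfolio when $R>R_c$.** Suppose that $\Gamma_\alpha$ has a unique minimiser $\hat\rho$, and put $a=\hat\rho/\gamma$. At points of $\mathcal C_\varepsilon$, the maximisers in (B.2) tend to $\hat\rho$ as $t\to\infty$ and then $\varepsilon\downarrow0$. Hence
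$$\limsup_{t\to\infty}\frac1t\sup_{\mathcal C_\varepsilon}|w-L_{\hat\rho}|=o(\varepsilon).$$
By (3.2), $\mathcal L(w-L_{\hat\rho})\ge\frac12(p-a)^2$. Dynkin's formula then gives
$$\limsup_{t\to\infty}\frac1t\,\mathbb E\int_t^\tau(p-a)^2\,ds=o(\varepsilon).\tag{B.3}$$

On the other hand, $|\mathcal Lp|\le Ce^{-ct}$ on $\mathcal C_\varepsilon$. So the expectation of $p$ at time $s\wedge\tau$ is $p_0+o(1)$, uniformly in $s$. By Jensen's inequality and Step 2,
$$\mathbb E\int_t^\tau(p-a)^2\,ds\ge\varepsilon t\big((p_0-a)^2-o(1)\big).$$
Comparing this with (B.3) and letting $\varepsilon\downarrow0$ gives $p_0\to a$.

Finally, for small $\alpha$ the unique minimiser is $R_+$. If $\rho_1>R_c$, this holds because $\Gamma_\alpha\to\infty$ uniformly on $[\rho_1,\infty)$ as $\alpha\downarrow0$. If $\rho_1=R_c=R_+$, the formula for $\Gamma_\alpha$ is strictly increasing on $[R_c,\infty)$ as soon as $\beta R_c(1/\alpha-1)\ge R-R_c$. ∎
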